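# A Short Proof of the Null Limit Theorem for Online Change-point Detection in Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

*Abstract*: He, Kong, Trapani and Yu (2021) monitor a matrix factor model through randomised partial sums of a rolling eigenvalue. Their main theorem gives three limit laws under the null, for almost all samples. We give a short proof, which includes the almost sure eigenvalue bound that they import from earlier work. Two norms of the noise control the whole spectral problem, and one total variation bound treats all statistics together. Let the window have length $m$ and the monitoring horizon have order $m^{\varsigma}$. For $\varsigma=1$ we obtain the theorem under weaker hypotheses. For every $\varsigma>1$ we show that the statement as printed is false. The same proof then gives a corrected statement, whose rate is sharp in the exponent for $\varsigma\le2$.

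## 1 Introduction

A two-way factor model describes a series of $p_1\times p_2$ matrices by

$$X_t=RF_tC'+E_t. \tag{1.1}$$

Here $F_t$ is a $k_1\times k_2$ matrix of factors, with $k_1,k_2\ge1$ fixed, $R$ and $C$ are loading matrices, and $E_t=(e_{ij,t})$ is noise. A break in $R$ creates an additional large eigenvalue in a rolling second moment matrix. He, Kong, Trapani and Yu (2021), henceforth HKTY, transform this eigenvalue, add artificial Gaussian noise, and monitor the partial sums. Their Theorem 1 supplies the critical values of the procedure and is the subject of this paper.

All references to HKTY, including the counterexamples, concern the arXiv version of December 2021. We have not consulted the text of the 2024 journal version.

### 1.1 Literature review

Randomised tests on eigenvalues were developed by Trapani (2018) and adapted to the monitoring of vector factor models by Barigozzi and Trapani (2020). For matrix data, the only proof of the null limits known to us has three layers. First, Yu et al. (2022) derive rates for the initial estimator of $C$, using moment conditions on products of factors and errors. From these, He et al. (2023, Theorem 2) obtain an almost sure eigen-gap for one sample. HKTY then apply this to all rolling windows and treat the three statistics separately, using the approximation of Komlós, Major and Tusnády (1975, 1976), an argument of Shorack (1979), and the theorem of Darling and Erdős (1956).

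Our tools are classical. Bounding non-spiked eigenvalues by Weyl's inequality is standard in factor analysis (see Chen and Fan, 2023). The identity used for the estimated column space underlies the perturbation bound of Wedin (1972). Rounding monotone quantities up to a geometric grid is familiar from Etemadi (1981), and the dyadic splitting is that of Rademacher and Menshov (see Móricz, 1976). The total variation distance between shifted Gaussians is a textbook calculation. Our contribution is the way these combine to replace the three layers.

### 1.2 Contributions and structure of the paper

The proof rests on three observations.

1. If one works with singular values of the data, products of factors and errors never appear. No condition on their dependence is needed, and a crude bound on the estimator of $C$ suffices.
2. Only upper bounds on two norms of the noise are required. Norms grow with the array, so almost sure bounds reduce to variance calculations at dyadic sizes.
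3. Given the data, the monitored vector is a shifted standard Gaussian vector. It is therefore enough to bound the length of the shift.

Apart from textbook facts, the proof of the theorem quotes only the Darling–Erdős theorem for i.i.d. normals, which HKTY also quote.

Section 2 states the eigenvalue bound and Section 3 the theorem. Section 4 shows where the printed statement fails, and Section 5 concludes. The Appendix contains the remaining assumptions and the proofs.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\lambda_j$ and $\sigma_j$ for the $j$-th largest eigenvalue and singular value, and $\preceq$ for the positive semidefinite order. Limits are taken as $\min(m,p_1,p_2)\to\infty$, through any family of triples on which the hypotheses hold. The notation $a\lesssim b$ means $a\le cb$ with $c$ free of the sample sizes and the window. In moment bounds $c$ is deterministic. In pathwise bounds it may depend on the realisation, and the bound is claimed for large sample sizes. For a fixed $\epsilon>0$, put

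$$l(\omega)=\Big(\frac1{p_2}+\frac1m+\frac{\omega\,p_1}{\sqrt{mp_2}}\Big)\big(\ln^2p_1\,\ln p_2\,\ln m\big)^{1+\epsilon}. \tag{1.2}$$

The sequence $l_{p_1,p_2,m}$ of HKTY is $l(1)$.

## 2 Model setup and spectra preliminaries

Under the null, (1.1) holds for $1\le t\le T=m+T_m$. Let the columns of $Q$ be $k_2$ leading orthonormal eigenvectors of $\sum_{t\le T}X_t'X_t$. For the windows $I_\tau=(\tau,\tau+m]$, $1\le\tau\le T_m$, define

$$\widehat M_\tau=\frac1{mp_2}\sum_{t\in I_\tau}X_tQQ'X_t',\qquad \rho_\tau=\frac{\lambda_{k_1+1}(\widehat M_\tau)}{p_1^{-1}\operatorname{tr}\widehat M_\tau}.$$

These are the projected matrix and the normalised eigenvalue of HKTY. Assumptions A1–A3, listed in the Appendix, are a subset of their B1–B3. The next assumption is their C2.

**Assumption 1.** $T_m/m^{\varsigma}$ has a finite positive limit for some $\varsigma\ge1$.

From now on $\omega=m^{(\varsigma-1)/2}$, so that $\omega^2$ is the order of the number of disjoint windows. On long horizons we must also exclude windows from which the factors are absent.

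**Assumption 2.** If $\varsigma>1$, then

$$\liminf_{m\to\infty}\ \min_{\tau\le T_m}\frac1m\sum_{t\in I_\tau}\|F_t\|_F^2>0\quad\text{a.s.} \tag{2.1}$$

For $\varsigma=1$, (2.1) is automatic. Indeed, A1 gives $\max_{n\le T}\big|\sum_{t\le n}\|F_t\|_F^2-n\operatorname{tr}\Sigma\big|=o(T)=o(m)$ a.s.

**Lemma 1.** *Let Assumptions A1–A3, 1 and 2 hold, and let $l(\omega)=o(p_1)$. Then, under the null, $\max_{\tau\le T_m}\rho_\tau=o(l(\omega))$ a.s.*

## 3 Online changepoint detection

Let $0\le\delta<1$. As in HKTY's (3.13), $\delta$ may vary with the sample sizes provided that $p_1^{1-\delta}\to\infty$. Let $g$ be nondecreasing, with $g(0)=0$ and $g(x)\to\infty$ as $x\to\infty$. Monotonicity is explicit in Barigozzi and Trapani (2020) and is used tacitly in HKTY's proof. Without it, one replaces $g(x)$ by $\sup_{u\le x}|g(u)|$ in (3.1) below.

With $z_\tau$ i.i.d. $N(0,1)$ and independent of the data, set

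$$\psi_\tau=g(p_1^{-\delta}\rho_\tau),\qquad y_\tau=z_\tau+\psi_\tau,\qquad S_\tau=\sum_{j\le\tau}y_j.$$

We write $\psi,y,z$ for the corresponding vectors in $\mathbb R^{T_m}$, and require

$$T_m^{1/2}\,g\big(p_1^{-\delta}l(\omega)\big)\to0. \tag{3.1}$$

Let $P^*$ and $\overset{D^*}{\to}$ denote probability and convergence in distribution given the data, and let $W$ be a standard Wiener process. Let $r_{T_m}\to\infty$ with $r_{T_m}/T_m\to0$, and put

$$\alpha_n=\sqrt{2\ln\ln n},\qquad\beta_n=2\ln\ln n+\tfrac12\ln\ln\ln n-\tfrac12\ln\pi.$$

**Theorem 1.** *Let Assumptions A1–A3, 1 and 2 and condition (3.1) hold. Under the null, for almost all realisations of the data,*

$$\sup_{B\ \mathrm{Borel}}\big|P^*(y\in B)-P(z\in B)\big|\to0, \tag{3.2}$$

*and the following limits hold.*

*(i) For $0\le\eta<1/2$,*

$$T_m^{\eta-1/2}\max_{1\le\tau\le T_m}\frac{|S_\tau|}{\tau^\eta}\overset{D^*}{\to}\sup_{0<u\le1}\frac{|W(u)|}{u^\eta}.$$

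*(ii) For every real $v$,*

$$P^*\Big(\alpha_{T_m}\max_{1\le\tau\le T_m}\frac{|S_\tau|}{\tau^{1/2}}\le v+\beta_{T_m}\Big)\to\exp(-e^{-v}).$$

*(iii) For $\eta>1/2$,*

$$r_{T_m}^{\eta-1/2}\max_{r_{T_m}\le\tau\le T_m}\frac{|S_\tau|}{\tau^\eta}\overset{D^*}{\to}\sup_{1\le u<\infty}\frac{|W(u)|}{u^\eta}.$$

HKTY state (i)–(iii) under their B1–B4, C1–C2 and

$$T_m\,g\big(p_1^{-\delta}l(1)\big)\to0. \tag{3.3}$$

When $\varsigma=1$, we have $\omega=1$ and Assumption 2 is empty. Theorem 1 then contains their theorem, with the same logarithmic factors. It dispenses with B4 and with eighth moments, and it weakens $T_m$ to $T_m^{1/2}$ in (3.3).

By (3.2), every statistic of $y$ has the limit law of the same statistic of $z$. Applied to $\max_\tau y_\tau$, this reduces the null half of their Theorem 3 to the Gumbel limit for normal maxima.

## 4 Extension and discussion

### 4.1 Long horizons

For $\varsigma>1$ our hypotheses differ from those of HKTY, and some change is unavoidable. Their (3.11) applies a bound for one window to all windows at once, and this step can fail.

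**Proposition 1.** *Fix $\varsigma>1$, $\eta\ge0$ and $0\le\gamma<\gamma_0:=(\min(\varsigma,2)-1)/2$. There are a model (1.1) satisfying HKTY's B1–B4 and C1–C2 as well as (2.1), a number $\delta\in(0,1)$, and a power function $g$, such that*

$$T_m\,g\big(p_1^{-\delta}m^\gamma l(1)\big)\to0,$$

*but the conclusion of Theorem 1 for the weight $\eta$ is false.*

Taking $\gamma=0$ disproves the printed theorem for each $\varsigma>1$. Letting $\gamma\uparrow\gamma_0$ shows that the exponent in $\omega$ cannot be lowered when $\varsigma\le2$.

For Gaussian noise, as in HKTY's simulations, their restriction is sufficient on every horizon.

**Proposition 2.** *Suppose also that the noise is a centred Gaussian array with $\sum_{s,l,h}|\mathbb E e_{ij,t}e_{lh,s}|\le c_0$ for all $i,j,t$. Then Lemma 1 and Theorem 1 hold for every $\varsigma\ge1$ with $l(1)$ in place of $l(\omega)$.*

### 4.2 Windows without factors

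Take $p_1=p_2=p$, $m=p^5$, $\delta=1/4$ and $g(x)=x^{5\varsigma}$. Then $l(1)=p^{-1+o(1)}$ and (3.3) holds, but $\psi_\tau\gtrsim T_m^{-1/4}$ whenever $\rho_\tau\ge1/2$. If this happens on $\gtrsim T_m/\ln T_m$ windows, then $T_m^{-1/2}S_{T_m}$ diverges and (i) fails.

This excludes the boundary case $k_1=0$, which HKTY also entertain, because there $\rho_\tau\ge1$ always.

It also shows why (2.1) is needed. Let $\varsigma>1$, let $R$ and $C$ be vectors of ones, and let the noise be i.i.d. $N(0,1)$. Let the $F_t$ be random signs, independent of each other and of the noise, but replaced by zero on $\bigcup_k(k2^k,(k+1)2^k]$. This set has density zero, so B1–B4 hold, and it contains $\gtrsim T_m/\ln T_m$ windows. By Bernstein's inequality and a union bound, with probability tending to one the second moment matrix of $\operatorname{vec}E_t$ on every window is within $O(p^2\sqrt{\ln m/m})=o(1)$ of the identity. Hence $\rho_\tau\to1$ uniformly on the windows without factors.

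### 4.3 An overestimated number of column factors

If $Q$ has more than $k_2$ columns, the trace of $\widehat M_\tau$ can only increase. Moreover, $\lambda_{k_1+1}(\widehat M_\tau)\le\|\sum_{t\in I_\tau}E_tE_t'\|/(mp_2)$ by Weyl's inequality. Under the transpose of A3(b), which is also part of B3, the second bound of Lemma A.1 applies to the transposed noise. Theorem 1 follows with the term $1/p_2$ in (1.2) replaced by $1$. We do not claim the sharper rate for this variant.

## 5 Conclusions

The null theory of the procedure follows from two variance calculations, elementary singular value inequalities, and a comparison of two Gaussian vectors. Keeping track of all windows also identifies the cost of a long horizon under HKTY's moment conditions. One term of the rate must be multiplied by the square root of the number of disjoint windows. We have not considered their results on power.

## Appendix A Further assumptions

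An almost sure limit over growing dimensions needs a common sample. We take $E_t$ and $C$ to be the upper left corners of fixed infinite arrays. The loadings are deterministic.

**Assumption A1.** $n^{-1}\sum_{t\le n}F_t'F_t\to\Sigma$ a.s., with $\Sigma$ positive definite.

**Assumption A2.** The entries of $C$ are bounded, $R'R/p_1\to\mathrm{Id}$ and $C'C/p_2\to\mathrm{Id}$.

**Assumption A3.** The noise has finite fourth moments and, for all values of the free indices,

(a) $\sum_{l,h}|\mathbb E\,e_{ij,t}e_{lh,t}|\le c_0$;

(b) $\sum_{s,l}|\operatorname{Cov}(e_{ij,t}e_{ih,t},\,e_{lj,s}e_{lh,s})|\le c_0$;

(c) $\sum_{s,h'}|\operatorname{Cov}(e_{ij,t}e_{lh,t},\,e_{ij,s}e_{lh',s})+\operatorname{Cov}(e_{lj,t}e_{ih,t},\,e_{lj,s}e_{ih',s})|\le c_0$.

A1 is part of HKTY's B1(ii), and A2 is part of their B2. The three parts of A3 follow from their B3(ii)(a), B3(iii)(a) and B3(iii)(b) by discarding terms.

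### A.1 Technical lemma and proofs

Put $\Omega=\mathrm{Id}+CC'$, which has bounded entries. For an interval of times $I$, the two norms we need are

$$H_I=\Big\|\sum_{t\in I}E_t\Omega E_t'\Big\|,\qquad V_I=\Big\|\sum_{t\in I}E_t'E_t\Big\|.$$

We write $[A_t]_{t\in I}$ for the matrices $A_t$ placed side by side, and set

$$L=(\ln p_1\ln p_2\ln m)^{(1+\epsilon)/2},\qquad \kappa=\frac1{p_2}+\frac{\omega Lp_1}{\sqrt{mp_2}},\qquad x=\frac L{\sqrt{mp_1}}.$$

**Lemma A.1.** *Under Assumptions A2, A3 and 1, almost surely and uniformly in $\tau\le T_m$,*

$$\frac{H_{I_\tau}}{mp_2^2}\lesssim\kappa,\qquad \frac{V_{I_\tau}}{mp_1p_2}\lesssim\frac1{p_2}+\omega x,\qquad \frac{V_{(0,T]}}{Tp_1p_2}\lesssim\frac1{p_2}+\frac x\omega.$$

*Proof.* Let $H_I^*$ be the maximum of $H_I$ over all column dimensions up to $p_2$. Both $V_I$ and $H_I^*$ are nondecreasing in $I$, $p_1$ and $p_2$. We first show that, if $|I|=n$ and $p_2$ is a power of two, there is a random variable $\xi_I\ge0$ with $\mathbb E\xi_I^2\lesssim1$ such that

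$$V_I\le c\,np_1+\xi_I\,p_2\sqrt{np_1},\qquad H_I^*\le c\,np_2+\xi_I\,p_1p_2\sqrt{np_2}, \tag{A.1}$$

where $c$ is deterministic.

*The bound on $V_I$.* By A3(a), $\mathbb E(u'E_tw)^2\le c_0\|u\|^2\|w\|^2$ for deterministic $u,w$. So the mean of $\sum_{t\in I}E_t'E_t$ has norm at most $c_0np_1$. By A3(b), each of its $p_2^2$ entries has variance at most $c_0np_1$. Bounding the centred matrix by its Frobenius norm gives the first inequality.

*The bound on $H_I^*$.* For a set $J$ of $b$ columns, let $E_{t,J}$ be $E_t$ with the other columns set to zero, and let $G_J=\sum_{t\in I}E_{t,J}\Omega E_{t,J}'$. As above, $\|\mathbb EG_J\|\le c_0n\sum_{j\in J}\Omega_{jj}\lesssim nb$. The $(i,l)$ entry of $G_J$ is $\sum_{j\in J}\zeta_{il,j}$, where

$$\zeta_{il,j}=\sum_{t\in I}\sum_{h\in J}\Omega_{jh}\,e_{ij,t}e_{lh,t}.$$

Expanding the variances, A3(c) gives $\operatorname{Var}\zeta_{il,j}+\operatorname{Var}\zeta_{li,j}\lesssim nb$. By Cauchy–Schwarz in $j$, it follows that $\mathbb E\|G_J-\mathbb EG_J\|_F^2\lesssim p_1^2nb^3$.

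For $b=1,2,4,\dots,p_2$, let $\Delta_b$ be the maximum of $\|G_J-\mathbb EG_J\|_F$ over the $p_2/b$ dyadic intervals $J$ of length $b$. Then $\mathbb E\Delta_b^2\lesssim p_1^2np_2b^2$. Every interval $(0,p]$ is a disjoint union of dyadic intervals of distinct lengths, and $\|G_J\|^{1/2}=\|[E_{t,J}\Omega^{1/2}]_{t\in I}\|$ is subadditive over disjoint sets $J$. Therefore

$$(H_I^*)^{1/2}\le c\sum_b\sqrt{nb}+\sum_b\Delta_b^{1/2}.$$

The first sum is $\lesssim\sqrt{np_2}$. The second has $L^4$ norm $\lesssim(p_1^2np_2)^{1/4}\sum_b\sqrt b\lesssim(p_1^2np_2^3)^{1/4}$. Squaring completes the proof of (A.1).

*Almost sure bounds.* Choose $K$ with $T\le Km^\varsigma$ for all $m$. When $m,p_1,p_2\ge2$ are powers of two, let

$$\xi^*=\xi_{(0,Km^\varsigma]}+\omega^{-1}\max_{0\le k\le K\omega^2}\xi_{(km,(k+2)m]}.$$

Then $\mathbb E(\xi^*)^2\lesssim1$. Since $L^{-2}$ is summable over these triples, so is $(\xi^*/L)^2$, almost surely. In particular $\xi^*\lesssim L$.

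Round an arbitrary triple up to powers of two. This changes the normalisations by bounded factors. It places $(0,T]$ inside the first interval in the definition of $\xi^*$, and each window inside one of the others. The lemma now follows from monotonicity and (A.1), since $T$ has order $m\omega^2$. ∎

**Proof of Lemma 1.** Fix a realisation on which A1, (2.1) and Lemma A.1 hold. Note that $x\to0$, because $x^2\le l(\omega)/p_1$.

*The projection.* Stack $X_1,\dots,X_T$ vertically as $\mathbf X=\mathbf G+\mathbf E$, the sum of signal and noise. By A1 and A2, $\sigma_{k_2}^2(\mathbf G)\gtrsim Tp_1p_2$, whereas $\|\mathbf E\|^2=V_{(0,T]}=o(Tp_1p_2)$. Weyl's inequality $|\sigma_j(A+N)-\sigma_j(A)|\le\|N\|$ gives $\sigma_{k_2}^2(\mathbf X)\gtrsim Tp_1p_2$.

By the singular value decomposition, $Q=\mathbf X'U\Lambda^{-1}$, where $U$ has orthonormal columns and $\Lambda$ is the diagonal matrix of the $k_2$ largest singular values. Let $\Pi$ be the orthogonal projection onto the column space of $C$, and put $D=(\mathrm{Id}-\Pi)Q$. Since $(\mathrm{Id}-\Pi)\mathbf G'=0$, we have $D=(\mathrm{Id}-\Pi)\mathbf E'U\Lambda^{-1}$. Hence

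$$\|D\|^2\lesssim\frac1{p_2}+\frac x\omega\to0. \tag{A.2}$$

Now write $\widehat M_\tau=(A_\tau+N_\tau)(A_\tau+N_\tau)'$, where

$$A_\tau=(mp_2)^{-1/2}[RF_tC'Q]_{t\in I_\tau},\qquad N_\tau=(mp_2)^{-1/2}[E_tQ]_{t\in I_\tau}.$$

*The noise.* We have $QQ'\preceq2\Pi+2DD'$, and eventually $\Pi\preceq2\Omega/p_2$. The norm of $\sum_{t\in I_\tau}E_tDD'E_t'$ is at most $\|D\|^2H_{I_\tau}$, because $DD'\preceq\|D\|^2\Omega$. It is also bounded by the trace, which is at most $k_2\|D\|^2V_{I_\tau}$. Thus

$$\|N_\tau\|^2\lesssim\kappa+\frac{\|D\|^2}{mp_2}\min(H_{I_\tau},V_{I_\tau}).$$

If $x/\omega\le1/p_2$, the bound on $H_{I_\tau}$ makes the last term $\lesssim\kappa$. Otherwise $1/p_2<x/\omega\le\omega x$, and the bound on $V_{I_\tau}$ makes it $\lesssim(x/\omega)\,p_1\omega x=L^2/m$. In both cases

$$\max_\tau\|N_\tau\|^2\lesssim\kappa+\frac{L^2}m\le\frac{l(\omega)}{\ln p_1}=o(p_1). \tag{A.3}$$

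*The signal.* By A2 and (A.2), eventually $Q'CC'Q\succeq\frac{p_2}2(\mathrm{Id}-D'D)\succeq\frac{p_2}4\mathrm{Id}$. So the square matrix $C'Q$ has smallest singular value at least $\sqrt{p_2}/2$. With A2 and (2.1), this gives $\|A_\tau\|_F^2\gtrsim p_1$. Since $A_\tau$ has rank at most $k_1$, we get $\|A_\tau\|^2\gtrsim p_1$ and $\sigma_{k_1+1}(A_\tau)=0$. By Weyl's inequality and (A.3),

$$\rho_\tau\le\frac{p_1\|N_\tau\|^2}{(\|A_\tau\|-\|N_\tau\|)^2}\lesssim\|N_\tau\|^2=o(l(\omega)),$$

uniformly in $\tau$. ∎

**Proof of Theorem 1.** Since $g$ tends to infinity, (3.1) forces $p_1^{-\delta}l(\omega)$ to be bounded, so $l(\omega)=o(p_1)$. Lemma 1 then gives, almost surely and for large sample sizes,

$$\|\psi\|\le T_m^{1/2}g\big(p_1^{-\delta}l(\omega)\big)\to0.$$

Given the data, $y\sim N(\psi,\mathrm{Id})$. Rotating $\psi$ onto the first axis shows that the supremum in (3.2) is the total variation distance between $N(\|\psi\|,1)$ and $N(0,1)$. This equals $P(|z_1|\le\|\psi\|/2)\le\|\psi\|$, which proves (3.2). It therefore suffices to prove (i)–(iii) with $S_\tau=z_1+\dots+z_\tau$.

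For these sums, the theorem of Darling and Erdős (1956) states that

$$P\Big(\alpha_n\max_{\tau\le n}\tau^{-1/2}|S_\tau|\le v+\beta_n\Big)\to\exp(-e^{-v})$$

for every real $v$; see (1.1) in Dierickx and Einmahl (2018) for this normalisation. This gives (ii).

Put $n=T_m$ in (i) and $n=r_{T_m}$ in (iii). By Brownian scaling, the statistic has exactly the law of the maximum of $|W(u)|/u^\eta$ over the grid $u=\tau/n$. The grid lies in $(0,1]$ in the first case and in $[1,\infty)$ in the second. The function is continuous on that interval, and every point of the interval is a limit of grid points. The maximum thus converges to the supremum along every Brownian path. ∎

### A.2 Proofs for Section 4

These proofs are not needed for Theorem 1.

**Proof of Proposition 1.** Take $k_1=k_2=1$, let $R$ and $C$ be vectors of ones, denoted $\mathbf 1$, and put

$$p_1=\lfloor\sqrt m\rfloor,\qquad p_2=\lceil\ln m\rceil,\qquad T_m=\lceil m^\varsigma\rceil.$$

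Let all the $F_t$, and all entries of the infinite matrices $Z_1,Z_2,\dots$, be independent uniform signs. Independently for each $k\ge1$, cut $(4^k,2\cdot4^k]$ into $2^k$ blocks of length $2^k$ and select one uniformly at random. If $t$ lies in a selected block, let $\nu(t)$ be the first time in that block. Otherwise let $\nu(t)=t$. Set $E_t=Z_{\nu(t)}$, so that the noise is frozen on each selected block.

*The assumptions.* B1, B2, C1, C2 and (2.1) are immediate. For any $t$ we have $\sum_sP(\nu(s)=\nu(t))\le2$. For functions $\phi_1,\phi_2$ of finitely many entries,

$$\operatorname{Cov}\big(\phi_1(E_t),\phi_2(E_s)\big)=P(\nu(s)=\nu(t))\operatorname{Cov}\big(\phi_1(Z_1),\phi_2(Z_1)\big).$$

Each $E_t$ has i.i.d. sign entries, and each covariance sum in B3 is at most twice its value for i.i.d. signs. So B3 holds.

B4 concerns the variables $\bar\zeta_{ij}=T^{-1/2}\sum_{t\le T}F_te_{ij,t}$. Given $F$ and $\nu$, they are i.i.d. and symmetric, with variance

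$$\theta=T^{-1}\sum_{s,t\le T}F_sF_t\,1\{\nu(s)=\nu(t)\}$$

and fourth moment at most $3\theta^2$. Here $\mathbb E\theta=1$ and $\operatorname{Var}\theta\le2/T$. The $\bar\zeta_{ij}$ are thus orthonormal, which gives B4(i) and B4(ii)(a). B4(ii)(b) requires a bound on $\sum_{l,h'}\operatorname{Cov}(\bar\zeta_{ij}\bar\zeta_{ih},\bar\zeta_{lj}\bar\zeta_{lh'})$ and on its transposed version. In each sum, one term is $O(1)$, at most $\max(p_1,p_2)\le T$ terms equal $\operatorname{Var}\theta$, and the rest vanish. So B4 holds.

*A window with a large eigenvalue.* Take the largest $k$ with $2\cdot4^k\le\min(T_m,m^2)$. Its selected block is $(\tau,\tau+d]$, where $\tau\le T_m$ and $m^{\gamma_0+1/2}\lesssim d=2^k\le m$. Let $Z$ be the $p_1\times p_2$ noise matrix on this block, so that $X_tQ=F_t(\mathbf 1'Q)\mathbf 1+ZQ$ there. The following hold with probability tending to one.

- Each sign of $F_t$ occurs at least $d/4$ times in the block.
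- $(\mathbf 1'Q)^2=p_2(1-\|D\|^2)\ge1$. This follows from (A.2), whose proof needs only $x\to0$ in place of $l(\omega)=o(p_1)$.
- $[\mathbf 1|Z]'[\mathbf 1|Z]\succeq\frac{p_1}2\mathrm{Id}$. Indeed, $\mathbb E\|p_1^{-1}[\mathbf 1|Z]'[\mathbf 1|Z]-\mathrm{Id}\|_F^2\le(p_2+1)^2/p_1\to0$.

With $B=[\mathbf 1|ZQ]$, the first two facts give $\widehat M_\tau\succeq\frac d{2mp_2}BB'$, and the third gives $\sigma_2^2(B)\ge p_1/2$. The entries of $X_t$ are bounded by $2$, so $\operatorname{tr}\widehat M_\tau\le4p_1$. Therefore

$$\rho_\tau\ge\frac{dp_1}{16\,mp_2}\ge m^{\gamma_0-o(1)}.$$

*Failure of the limits.* Choose $2\gamma<\delta<2\gamma_0$ and $g(u)=u^a$. Since $l(1)=m^{o(1)}$, for a large enough $a$ we have both $T_mg(p_1^{-\delta}m^\gamma l(1))\to0$ and $P(\psi_\tau\ge T_m^{1+\eta})\to1$. All the $\psi_j$ are nonnegative, so $P(S_{T_m}\ge T_m^{1+\eta}/2)\to1$. The statistic with weight $\eta$ is then at least $T_m^{1/2}/2$ with probability tending to one. Its stated limit fails unconditionally and hence, by dominated convergence, cannot hold conditionally for almost all samples. ∎

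**Proof of Proposition 2.** If $f$ is an $M$-Lipschitz function of a standard normal vector, then $P(f>\mathbb Ef+u)\le e^{-u^2/(2M^2)}$ for $u>0$ (Boucheron et al., 2013, Theorem 5.6).

The covariance matrix of the noise array has norm at most $c_0$, and $\|\Omega\|\lesssim p_2$. Hence $V_I^{1/2}$ and $(H_I^*/p_2)^{1/2}$ are such functions, with $M\lesssim1$. Each exceeds its mean by at most a variable $\chi_I\ge0$ satisfying $P(\chi_I>u)\le2e^{-u^2/c}$. Squaring, and bounding the means by (A.1), shows that (A.1) also holds with $\xi_I=c(1+\chi_I^2/\sqrt n)$.

Over the $O(\omega^2)$ intervals $(km,(k+2)m]$, a union bound gives $\mathbb E\max\chi_I^4\lesssim\ln^2m$, and so $\mathbb E\max\xi_I^2\lesssim1$. The factor $\omega^{-1}$ can therefore be removed from $\xi^*$, and Lemma A.1 holds with $\omega$ replaced by $1$. The proofs of Lemma 1 and Theorem 1 then apply with the same replacement. ∎
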